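# MINIMIZING THE UNION VOLUME OF TRANSLATED CONVEX POLYTOPES

Claude

*Autonomous unpublished manuscript*

#### Abstract

Given $k$ convex bodies that may be translated but not rotated, how small can their union be made? We show that in the plane the answer is determined, up to a factor of 48, by the maximum intersection areas of pairs, whatever the number, sizes and shapes of the bodies. The proof replaces the problem by a convex quadratic program. For convex polygons it gives a deterministic polynomial time 48-approximation, and a near-linear time algorithm with a larger constant. Exact minimization is shown to be strongly NP-hard. We further compare the optimum with placements in which the bodies have a common point, such as those of maximum intersection. The worst ratio is $\Theta(\log k)$ in the plane. In a fixed dimension $d$ it is $k^{o(1)}$ if and only if the Kakeya conjecture for tubes holds in $\mathbb R^d$. By a theorem of Wang and Zahl, this is the case for $d=3$.

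**Key words:** polytope, union, volume, translation cover, approximation algorithm, Kakeya problem

**Mathematics Subject Classification:** 52A38, 52B55, 68W25, 42B25

## 1 Introduction

Let $P_1,\dots,P_k$ be convex polygons, each of which may be translated. The *union minimization problem* asks for positions in which their union has the least area. Equivalently, we seek the smallest set, of any shape, that contains a translate of every $P_i$. The same question can be asked in $\mathbb R^d$.

A classical example shows the difficulty. Cut a triangle into $k$ slivers of equal area by segments through one vertex. The slivers share a point and fill the triangle. By sliding them along the base, one can shrink their union by a factor of order $\log k$. This is the Perron tree [12, 17]. Thus pushing the polygons together can be far from optimal, and a good algorithm must recognize when such a compression is available.

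In 2007, Fukuda and Uno [9] showed that the $d$th root of the intersection volume of $k$ translated convex polytopes is concave on its support, and maximized it in oracle polynomial time. They asked whether the union and the convex hull of two polytopes have a similar structure. For two bodies this is so: minimizing the union is the same as maximizing the intersection, and the volume of the hull is a convex function [7]. We study the union for an arbitrary number of bodies, the setting of their main theorem. For the intersection, aligning the centroids loses only a constant factor in fixed dimension [8]. For the hull, the case of planar segments is solved in [2]. For the union, we know of no earlier hardness result or constant-factor algorithm for general convex polygons.

The closest work comes from analysis. Córdoba [5] bounded the area of a union of thin rectangles from below through their pairwise intersections. For congruent rectangles in equally spaced directions his bound is sharp up to a constant [12]. Random constructions related to electrical networks and to the Cauchy process appear in [3, 4]. For tubes, or triangles, of one common length and unequal widths, two recent preprints show that the least area is comparable to a capacity; see [19, Corollary 9.6] and [20, Section 4.1]. For those families our first result is therefore known, up to the value of the constant. Kakeya estimates have also been used recently to analyze a packing algorithm [1].

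In this paper, we first prove that the weighted form of Córdoba's bound is within a factor of 48 of the optimum for *every* family of planar convex bodies. The construction is deterministic and handles all sizes at once. It is a Perron tree whose branching heights solve a convex quadratic program, and it leads to constant-factor algorithms. Second, we prove that exact minimization is strongly NP-hard already in the plane, where volumes are easy to compute. Hence, unless P = NP, the algorithm of [9] has no analogue for unions. Third, we determine how large the union can be, relative to the optimum, when the bodies share a point. In the plane we find the exact order. In every fixed dimension we bound it on both sides by Kakeya constants at scales polynomial in $1/k$, with no assumption on how thin the bodies are.

Section 2 fixes the notation, and Section 3 proves the planar theorem. The algorithms are in Section 4 and the hardness proof is in Section 5. Section 6 treats placements with a common point and higher dimensions.

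## 2 Preliminaries

A *convex body* is a compact convex set with nonempty interior. Let $\mathcal P=\{P_1,\dots,P_k\}$ be a family of convex bodies in $\mathbb R^d$. A *placement* is a sequence $h=(h_1,\dots,h_k)$ of vectors. We write
$$\cup(\mathcal P+h)=\bigcup_i(P_i+h_i),\qquad \operatorname{opt}(\mathcal P)=\inf_h\operatorname{vol}(\cup(\mathcal P+h)).$$
Let $m_{ij}=\max_x\operatorname{vol}(P_i\cap(P_j+x))$, so that $m_{ii}=\operatorname{vol}(P_i)$. The *capacity* of $\mathcal P$ is
$$\operatorname{cap}(\mathcal P)=\max_{\lambda\ge0,\ \lambda\ne0}\ \frac{\left(\sum_i\lambda_im_{ii}\right)^2}{\sum_{i,j}\lambda_i\lambda_jm_{ij}}.$$
The following is Córdoba's argument with weights.

**Property 2.1** *If a measurable set $F$ contains at least a fraction $\alpha$ of the volume of each $P_i+h_i$, then $\operatorname{vol}(F)\ge\alpha^2\operatorname{cap}(\mathcal P)$. In particular, $\operatorname{opt}(\mathcal P)\ge\operatorname{cap}(\mathcal P)$.*

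*Proof.* For $f=\sum_i\lambda_i\mathbf 1_{P_i+h_i}$, the Cauchy–Schwarz inequality gives
$$\Big(\alpha\sum_i\lambda_im_{ii}\Big)^2\le\Big(\int_Ff\Big)^2\le\operatorname{vol}(F)\sum_{i,j}\lambda_i\lambda_jm_{ij}.\qquad\square$$

From here to the end of Section 5, let $d=2$. Let $H_i$ be the vertical extent of $P_i$, and let $w_i$ be the length of its longest horizontal chord.

**Property 2.2** *For each $i$ there is a number $s_i$ such that a translate of $P_i$ lies in the parallelogram*
$$Q_i=\{(x,y)\mid 0\le y\le H_i,\ 0\le x+s_iy\le w_i\}.$$
*Moreover, with $\rho_{ij}=\max\{|s_i-s_j|,\ w_i/H_i,\ w_j/H_j\}$, we have*
$$m_{ii}\ge w_iH_i/2,\qquad m_{ij}\le w_iw_j/\rho_{ij}.$$

*Proof.* The body $P_i-P_i$ has the origin in its interior and $(w_i,0)$ on its boundary. A supporting line at this point has the form $x+s_iy=w_i$. Hence $x+s_iy$ varies by at most $w_i$ on $P_i$.

The convex hull of a longest horizontal chord, a highest point and a lowest point has area at least $w_iH_i/2$. The slanted strips defining $Q_i$ and $Q_j$ meet in area $w_iw_j/|s_i-s_j|$ when $s_i\ne s_j$. The horizontal strip of $Q_i$ meets the slanted strip of $Q_j$ in area $H_iw_j$, and symmetrically. These areas do not change when the strips are translated. $\square$

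A *dyadic interval* has the form $[a2^p,(a+1)2^p)$ with $a,p\in\mathbb Z$. We denote the length of $J$ by $|J|$. Let $I_i$ be the dyadic interval containing $s_i$ whose length is the least power of two that is at least $w_i/H_i$.

For a dyadic interval $J$ with closure $\bar J$, and for $v\ge0$, define the triangle
$$T(J,v)=\{(x,y)\mid 0\le y\le v,\ x\in(v-y)\bar J\}.$$
It has height $v$ and area $v^2|J|/2$.

**Lemma 2.3** *If $v\ge2H_i$, then $T(I_i,v)$ contains a translate of $P_i$.*

*Proof.* The section of the triangle at height $H_i$ has length at least $H_i|I_i|\ge w_i$. Put the top side of $Q_i$ in this section. Every point of $Q_i$ is then of the form $(x+ts_i,H_i-t)$, where $x\in(v-H_i)\bar I_i$ and $0\le t\le H_i$. Since $s_i\in I_i$, we have $x+ts_i\in(v-H_i+t)\bar I_i$. $\square$

## 3 A Convex Program for the Union Area

Let $I\vee I'$ be the smallest dyadic interval containing $I$ and $I'$. It exists exactly when the two lie on the same side of $0$. Otherwise we read $1/|I\vee I'|$ as zero.

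Let $\mathcal J$ be the set of all intervals $I_i\vee I_j$, including the $I_i$ themselves. It is closed under $\vee$ and forms a forest under inclusion. Every node other than the $I_i$ has two children, so there are fewer than $2k$ nodes. We denote the parent of $J$ by $\hat J$. For $v\in\mathbb R^{\mathcal J}$, put
$$r_J=\frac1{|J|}-\frac1{|\hat J|},\qquad W(v)=\sum_{J\in\mathcal J}\frac{(v_J-v_{\hat J})^2}{2r_J},$$
where $1/|\hat J|=0$ and $v_{\hat J}=0$ if $J$ is a root. One may think of $r_J$ as a resistance and of $v$ as a potential. Consider the strictly convex program
$$\text{minimize } W(v)\quad\text{subject to}\quad v_{I_i}\ge2H_i\quad(i=1,\dots,k),\tag{1}$$
and let $W^*$ be its optimal value. Our main result is the following.

**Theorem 3.1** *For every finite family $\mathcal P$ of convex bodies in the plane,*
$$\operatorname{cap}(\mathcal P)\le\operatorname{opt}(\mathcal P)\le W^*\le48\operatorname{cap}(\mathcal P).$$

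The geometric step is a version of the classical sprouting of triangles [6, 17], with freely chosen heights.

**Lemma 3.2** *Let $J\subsetneq J'$ be dyadic intervals, let $r=1/|J|-1/|J'|$, and let $v\ge v'\ge0$. Some horizontal translate of $T(J,v)$ has area at most $(v-v')^2/(2r)$ outside $T(J',v')$.*

*Proof.* Extend both triangles downward to infinite cones. Put $b=(v-v')/r$. At the height
$$y_0=v-b/|J|=v'-b/|J'|,$$
both cones have a section of length $b$. Translate the first cone horizontally so that these sections are the same segment $S$.

At height $y_0-t$, with $t\ge0$, the sections are $S+t\bar J\subseteq S+t\bar J'$. Above $y_0$, the cones are triangles with base $S$, and the first contains the second because $J\subseteq J'$. Thus the part of the first cone outside the second has area
$$\frac{b^2}{2|J|}-\frac{b^2}{2|J'|}=\frac{(v-v')^2}{2r}.$$
Restricting to $y\ge0$ cannot increase this area. $\square$

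We call $v$ *monotone* if $v_J\ge v_{\hat J}$ for every $J\in\mathcal J$.

**Lemma 3.3** *For every monotone feasible solution $v$ of (1), there is a placement $h$ with $\operatorname{vol}(\cup(\mathcal P+h))\le W(v)$.*

*Proof.* Place the triangles $T(J,v_J)$ from the roots to the leaves. The triangle of a root has area $v_J^2/(2r_J)$. Place every other triangle relative to that of its parent by Lemma 3.2. The union of the triangles has area at most $W(v)$. By Lemma 2.3, it contains a translate of each $P_i$. $\square$

It remains to show that the multipliers of (1) are good weights in the definition of capacity.

*Proof (of Theorem 3.1).* The first inequality is Property 2.1. Let $v$ be optimal for (1), and put $b_J=(v_J-v_{\hat J})/r_J$. The optimality conditions give multipliers $\mu_i\ge0$ such that $\mu_i(v_{I_i}-2H_i)=0$ and
$$b_J-\sum_{J'\text{ child of }J}b_{J'}=\sum_{i:\,I_i=J}\mu_i.$$
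For any dyadic interval $D$, let $\mu(D)=\sum_{i:\,I_i\subseteq D}\mu_i$. Summing over a subtree gives $b_J=\mu(J)\ge0$. Thus $v$ is monotone, and Lemma 3.3 proves the second inequality.

The resistances of $J$ and of its ancestors add up to $1/|J|$. Hence
$$v_{I_i}=\sum_{J\in\mathcal J,\ J\supseteq I_i}r_J\,\mu(J)=\sum_j\frac{\mu_j}{|I_i\vee I_j|},\tag{2}$$
and
$$2W^*=\sum_{J\in\mathcal J}r_J\,\mu(J)^2=\sum_{i,j}\frac{\mu_i\mu_j}{|I_i\vee I_j|}=\sum_i\mu_iv_{I_i}=2\sum_i\mu_iH_i.\tag{3}$$
The sum of $1/|D|$ over all dyadic intervals $D\supseteq J$ is $2/|J|$. Therefore
$$\sum_{D\text{ dyadic}}\frac{\mu(D)^2}{|D|}=4W^*.\tag{4}$$

We now compare the tree with the real line, as in [16]. For any $\rho>0$, the sum of $1/L$ over the powers of two $L\ge\rho$ exceeds $1/\rho$. If $L\ge\rho_{ij}$, then the dyadic intervals of length $L$ containing $s_i$ and $s_j$ contain $I_i$ and $I_j$ respectively, and they are equal or adjacent. Consequently,
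$$\sum_{i,j}\frac{\mu_i\mu_j}{\rho_{ij}}\le\sum_L\frac1L\sum_{(D,D')}\mu(D)\mu(D')\le3\sum_D\frac{\mu(D)^2}{|D|}=12W^*.$$
Here $(D,D')$ runs over the ordered pairs of equal or adjacent dyadic intervals of length $L$, and we used $2\mu(D)\mu(D')\le\mu(D)^2+\mu(D')^2$.

Take $\lambda_i=\mu_i/w_i$. Property 2.2 and (3) give
$$\sum_i\lambda_im_{ii}\ge W^*/2,\qquad \sum_{i,j}\lambda_i\lambda_jm_{ij}\le12W^*.$$
Since $W^*>0$, it follows that $\operatorname{cap}(\mathcal P)\ge W^*/48$. $\square$

**Example 3.4** Let $k=2^p$ with $p\ge1$, and let $P_i=Q_i$ with $H_i=1$, $w_i=1/k$ and $s_i=(i-1)/k$. Then $\mathcal J$ is a complete binary tree of depth $p$. Setting $v_J=2j/p$ at depth $j$ gives $W(v)=4/p$. This recovers the Perron tree.

Together with Property 2.1, the theorem turns partial covers into complete ones.

**Corollary 3.5** *If a measurable set $F\subseteq\mathbb R^2$ contains at least a fraction $\alpha>0$ of some translate of each $P_i$, then $\operatorname{opt}(\mathcal P)\le48\operatorname{vol}(F)/\alpha^2$.*

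For an infinite family, define the capacity as the supremum over finite subfamilies. It is still a lower bound for the area of a cover.

**Corollary 3.6** *For any family $\mathcal P$ of planar convex bodies with finite capacity, some measurable set of area at most $48\operatorname{cap}(\mathcal P)$ contains a translate of every member.*

*Proof.* Consider the Hilbert space of functions $\varphi$ on all dyadic intervals with $\|\varphi\|^2=\sum_D\varphi_D^2|D|$. Put $v_D=\sum_{D'\supseteq D}\varphi_{D'}$. By the Cauchy–Schwarz inequality,
$$v_D^2|D|/2\le\sum_{D'\supseteq D}\varphi_{D'}^2|D'|,\tag{5}$$
so $v_D$ is a continuous linear function of $\varphi$. For a finite subfamily, (2) and (4) show that $\varphi_D=\mu(D)/(2|D|)$ satisfies its constraints $v_{I_i}\ge2H_i$ and has $\|\varphi\|^2=W^*$. By weak compactness, some $\varphi\ge0$ with $\|\varphi\|^2\le48\operatorname{cap}(\mathcal P)$ satisfies the constraints of all members.

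The dyadic intervals form two trees. Place the triangles $T(D,v_D)$ by applying Lemma 3.2 along every edge. Those belonging to subintervals of $D$ cover area at most $v_D^2|D|/2+\sum_{D'\subsetneq D}\varphi_{D'}^2|D'|$. Let $D$ increase to each of the two half-lines. By (5), the total area is at most $\|\varphi\|^2$. $\square$

## 4 Approximation Algorithms for Convex Polygons

In the second part of the next theorem we use the usual model for compressed quadtrees. Arithmetic operations have unit cost, as do rounding to a power of two, finding the dyadic interval of a given length containing a point, and the operation $\vee$.

**Theorem 4.1** *Given $k$ convex polygons with $n$ rational vertices in total, listed in boundary order, one can deterministically find a placement whose union has area*

*(a) at most $48\operatorname{opt}(\mathcal P)$, in time polynomial in the input size;*

*(b) at most $768\operatorname{opt}(\mathcal P)$, with $O(n+k\log k)$ operations.*

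*Proof.* The polygons $P_i-P_i$, and hence all $H_i,w_i,s_i,I_i$, are computed with $O(n)$ operations. To build $\mathcal J$, sort the $I_i$ in the preorder of the dyadic trees, add the joins of consecutive intervals, and sort again. This takes $O(k\log k)$ operations. Given $v$, Lemma 3.3 produces a placement with $O(k)$ operations. A rational convex quadratic program can be solved exactly in polynomial time [13], which proves (a).

For (b), put $P_i$ in *class* $q$ if $2^q\le2H_i<2^{q+1}$. We place each class separately, using its own forest $\mathcal J_q\subseteq\mathcal J$ and the stronger constraints $v_{I_i}\ge\ell$, where $\ell=2^{q+1}$.

This program is solved by the series and parallel laws. Call the intervals $I_i$ of the class *marked*. From the leaves to the roots, set
$$R_J=0\ \text{ if $J$ is marked},\qquad \frac1{R_J}=\sum_{J'\text{ child of }J}\frac1{r_{J'}+R_{J'}}\ \text{ otherwise}.$$
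From the roots to the leaves, set $\ell-v_J=(\ell-v_{\hat J})R_J/(r_J+R_J)$. Then $b_J=(\ell-v_{\hat J})/(r_J+R_J)\ge0$. At an unmarked node, $b_J$ is the sum of the values at its children. At a marked node, $v_J=\ell$ and the values $b_{J'}$ of its children vanish. These are the optimality conditions, so $v$ is optimal and monotone. Let $W_q$ be its value.

We claim that $\sum_qW_q\le16W^*$. We use Maz'ya's truncation argument [15]. Let $v^*$ be optimal for (1), and put
$$v^q_J=4\left(\min\{\max\{v^*_J,2^{q-1}\},2^q\}-2^{q-1}\right).$$
Then $v^q_{I_i}=2^{q+1}$ for $P_i$ in class $q$. The increments $v^q_J-v^q_{\hat J}$ are nonnegative, and their sum over $q$ is at most $4(v^*_J-v^*_{\hat J})$. Hence $\sum_qW(v^q)\le16W^*$.

Since $\mathcal J_q$ is closed under $\vee$, its edges, including those above the roots, correspond to edge-disjoint paths of $\mathcal J$. Resistances add along each path. By the Cauchy–Schwarz inequality, restricting $v^q$ to $\mathcal J_q$ does not increase the objective, so $W_q\le W(v^q)$. This proves the claim, and (b) follows from Theorem 3.1. $\square$

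## 5 Hardness of Exact Minimization

**Theorem 5.1** *The union minimization problem is strongly NP-hard for convex polygons with at most eight vertices each. Unless P = NP, it has no fully polynomial time approximation scheme.*

We use a special case of stabbing by axis-parallel lines, a type of problem studied in [10]. An instance consists of pairs
$$X_i=\{a_i,a_i+e_i\},\qquad Y_i=\{b_i,b_i+e_i\},\qquad e_i\in\{0,1\},$$
of subsets of $\{0,\dots,N-1\}$. A *solution* is a pair $A,B\subseteq\mathbb Z$ such that, for every $i$, $A$ meets $X_i$ or $B$ meets $Y_i$. Let $\tau$ be the minimum of $|A|+|B|$.

**Lemma 5.2** *Computing $\tau$ is NP-hard, even if $N\ge4$ is given in unary.*

*Proof.* Take a graph with vertices $0,\dots,p-1$ and edges numbered $0,\dots,g-1$, where $g\ge1$. Let $N=p+2g$. For the $j$th edge $\{u,u'\}$, create the pairs
$$(\{u\},\{2j\}),\quad(\{u'\},\{2j+1\}),\quad(\{p+2j,p+2j+1\},\{2j,2j+1\}).$$
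A vertex cover $A$ extends to a solution by putting one suitable element of each $\{2j,2j+1\}$ into $B$.

Conversely, take any solution. Replace an element $p+2j$ or $p+2j+1$ of $A$ by the element $2j$ of $B$. Now $B$ meets every $\{2j,2j+1\}$. If it contains both elements, replace $2j\in B$ by $u\in A$. The result is a solution, no larger than before, in which $A$ covers every edge. Thus $\tau-g$ is the minimum size of a vertex cover. $\square$

*Proof (of Theorem 5.1).* Note that $\tau\le N$, and put $\delta=1/(20N^2)$. The family $\mathcal P$ consists of the frame $F=[0,N]\times[0,1]$ and one polygon $P_i$ for each pair. The polygon $P_i$ is the convex hull of a top, a middle and a bottom rectangle:
$$[a_i,a_i+1]\times[\tfrac13,1+\delta],\qquad[0,N-e_i]\times[\tfrac13,\tfrac23],\qquad[b_i,b_i+1]\times[0,\tfrac23].$$
It has at most eight vertices and is slightly too tall for the frame. We claim that
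$$|\operatorname{opt}(\mathcal P)-N-\delta\tau|\le6N^2\delta^2=0.3\,\delta.\tag{6}$$

Let $(A,B)$ be an optimal solution. If $j=a_i+x\in A$ for some $x\in\{0,e_i\}$, translate $P_i$ by $(x,0)$. Its part outside $F$ lies in $[j-3N\delta,j+1+3N\delta]\times[1,1+\delta]$. Otherwise $j=b_i+x\in B$ for some such $x$, and we translate by $(x,-\delta)$. The part outside $F$ then lies in $[j-3N\delta,j+1+3N\delta]\times[-\delta,0]$. The total area outside $F$ is at most $\tau\delta(1+6N\delta)$, which gives the upper bound in (6).

For the lower bound, take any placement with $F$ fixed. We may assume that the covered area outside $F$ is at most $\eta=N\delta$. Let $P_i$ be translated by $(x,z)$. Its middle rectangle must meet $F$, so $|z|\le2/3$. This rectangle has height $1/3$, so also $-3\eta\le x\le e_i+3\eta$.

For $\xi\in(3\eta,1-3\eta)$ and $t\in(0,\delta)$, define
$$A=\{j\in\mathbb Z\mid(j+\xi,1+t)\text{ is covered}\},\qquad B=\{j\in\mathbb Z\mid(j+\xi,t-\delta)\text{ is covered}\}.$$
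The integer $c=\lceil x-\xi\rceil$ belongs to $\{0,e_i\}$, and $c+\xi\in[x,x+1]$. If $z\ge t-\delta$, the top rectangle shows that $a_i+c\in A$. Otherwise the bottom rectangle shows that $b_i+c\in B$. Thus $(A,B)$ is a solution, and $|A|+|B|\ge\tau$. Integrating over $\xi$ and $t$, the covered area outside $F$ is at least $(1-6\eta)\delta\tau$. This proves (6).

By (6), the value $\operatorname{opt}(\mathcal P)$, known to within $0.1\,\delta$, determines $\tau$. After scaling by $60N^2$, all coordinates are integers of magnitude $O(N^3)$. Both statements follow. $\square$

## 6 Placements with a Common Point and Higher Dimensions

Let $\gamma_d(k)$ be the supremum of $\operatorname{vol}(\bigcup_iP_i)/\operatorname{opt}(\mathcal P)$ over all families of at most $k$ convex bodies in $\mathbb R^d$ that contain the origin. Every placement with a common point is a $\gamma_d(k)$-approximation. This applies in particular to a placement of maximum intersection. Our lower bounds use polytopes for which *every* placement with a common point is bad, so they apply to that placement too.

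We begin with the plane. The upper bound is close in spirit to Katz's estimate for maximal operators over arbitrary sets of directions [11].

**Theorem 6.1** $\gamma_2(k)=\Theta(\log k)$.

*Proof.* If $0\in P_i$, then $|y|\le H_i$ and $|x+s_iy|\le w_i$ on $P_i$.

For the lower bound, translate the parallelograms of Example 3.4 so that they contain the origin. At least half of each lies in $\{|y|\ge1/4\}$, and a point of this region lies in at most nine of them. So the union has area at least $1/18$, whereas $\operatorname{opt}(\mathcal P)\le4/\log_2k$.

For the upper bound, use the classes of Section 4. Let $\Omega_q$ be the union of the intervals $I_i$ of class $q$, and let $I$ be a maximal one among them. The bodies of this class with $I_i\subseteq I$ lie in $\{|y|\le2^q\}$, and at each height they lie in a common interval of length $3\cdot2^q|I|$. Hence class $q$ covers area at most $6\cdot4^q|\Omega_q|$.

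Let $v$ be optimal for (1), and put $g_J=v_J-v_{\hat J}$ and $f=\sum_{J\in\mathcal J}g_J\mathbf 1_J$. Since $f\ge2^q$ on $\Omega_q$,
$$\operatorname{vol}\Big(\bigcup_iP_i\Big)\le6\sum_q4^q|\Omega_q|\le8\int f^2.$$
Partition $\mathcal J$ into paths by joining each inner node to a child with a largest subtree. A chain of nested nodes meets $O(\log k)$ of these paths. Writing $f_\pi$ for the part of the sum $f$ along a path $\pi$, we get $f^2\le O(\log k)\sum_\pi f_\pi^2$.

Along a path $J_1\supset J_2\supset\cdots$, the lengths at least halve at each step. Therefore
$$\int f_\pi^2\le\sum_{a,b}2^{-|a-b|/2}\,g_{J_a}|J_a|^{1/2}\,g_{J_b}|J_b|^{1/2}\le6\sum_ag_{J_a}^2|J_a|.$$
As $|J|\le1/r_J$, we have $\sum_Jg_J^2|J|\le2W^*\le96\operatorname{opt}(\mathcal P)$. $\square$

Now fix $d\ge2$. Below, $c$ and $C$ denote positive constants that depend only on $d$. A *$\delta$-tube* is the $\delta$-neighborhood of a unit segment. For $0<\delta\le1$, let $\kappa_d(\delta)$ be the supremum of
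$$\sum_{T\in\mathcal T}\operatorname{vol}(T)\Big/\operatorname{vol}\Big(\bigcup_{T\in\mathcal T}T\Big)$$
over all $\delta'\in[\delta,1]$ and all families $\mathcal T$ of $\delta'$-tubes whose axes make pairwise angles at least $\delta'$. By the *Kakeya conjecture for tubes* we mean the statement $\kappa_d(\delta)=\delta^{-o(1)}$ as $\delta\to0$.

**Theorem 6.2** *For all $k\ge2$ and $0<\delta\le1$,*
$$\gamma_d(k)\le C\,(\log k)\,\kappa_d(k^{-C}),\qquad\gamma_d(\lceil C\delta^{1-d}\rceil)\ge c\,\kappa_d(\delta).$$

We first treat bodies that are not too thin.

**Lemma 6.3** *Suppose that every $P_i$ contains the origin, contains a ball of radius $\delta$, and has diameter at most 1. Then*
$$\operatorname{vol}\Big(\bigcup_iP_i\Big)\le C\log(2/\delta)\,\kappa_d(\delta)\operatorname{opt}(\mathcal P).$$

*Proof.* For each power of two $r\in[\delta,1]$, let $S_r$ be the set of unit vectors $u$ with $ru\in\bigcup_iP_i$, and let $\sigma_r$ be its spherical measure. The union is star-shaped and lies in the unit ball. Its volume is thus at most $C\delta^d+C\sum_rr^d\sigma_r$. The first term is at most $C\operatorname{opt}(\mathcal P)$.

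Choose a maximal subset of $S_r$ whose lines make pairwise angles at least $\delta/r$. It has at least $c\sigma_r(r/\delta)^{d-1}$ elements. For each such $u$, some $P_i$ contains both $[0,ru]$ and a ball of radius $\delta$. By convexity it contains their Minkowski average, which is a $(\delta/r)$-tube of direction $u$, scaled by $r/2$. The union in any placement contains translates of all these tubes, whose volumes add up to at least $cr^d\sigma_r$. Hence $r^d\sigma_r\le C\kappa_d(\delta)\operatorname{opt}(\mathcal P)$. Summing over $r$ proves the lemma. $\square$

For the general case we cluster the bodies by shape. By John's theorem, there is an ellipsoid $E_i$ centered at the origin such that a translate of $P_i$ lies between $E_i$ and $dE_i$. For centered ellipsoids, let $\operatorname{dist}(E,E')$ be the least $t$ with $e^{-t}E\subseteq E'\subseteq e^tE$.

**Lemma 6.4** *If $m_{ij}\ge\eta\max\{m_{ii},m_{jj}\}$ with $\eta>0$, then $\operatorname{dist}(E_i,E_j)\le\ln(d^2/\eta)$.*

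*Proof.* Fix a direction $u$. For a convex body $K$, let $l(K)$ be the length of its longest chord parallel to $u$, and let $p(K)$ be the $(d-1)$-volume of its projection along $u$. The chord length is concave on the projection, so
$$l(K)p(K)/d\le\operatorname{vol}(K)\le l(K)p(K).$$
Let $K=P_i\cap(P_j+x)$ have volume $m_{ij}$. Then
$$l(P_i)p(P_j)\ge l(K)p(K)\ge\eta\operatorname{vol}(P_j)\ge\eta\, l(P_j)p(P_j)/d.$$
As $u$ is arbitrary, $P_j-P_j\subseteq(d/\eta)(P_i-P_i)$. Hence $E_j\subseteq(d^2/\eta)E_i$. The same holds with $i$ and $j$ exchanged. $\square$

Centered ellipsoids correspond to positive definite matrices. With the invariant Riemannian metric, these form a homogeneous Hadamard manifold. That metric is within constant factors of $\operatorname{dist}$, since both are norms of the vector of logarithms of the relative eigenvalues. The following result therefore holds for $\operatorname{dist}$.

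**Theorem 6.5 (Lang and Schlichenmaier [14])** *A homogeneous Hadamard manifold has finite Nagata dimension. That is, there is a constant $C$ such that, for every $t>0$, the manifold can be partitioned into sets of diameter at most $Ct$, colored with at most $C$ colors, so that points in different sets of the same color are more than $t$ apart.*

*Proof (of Theorem 6.2).* Let all $P_i$ contain the origin, and let $M=\max_i\operatorname{vol}(P_i)$. Apply Theorem 6.5 with $t=\ln(d^2k^2)$. This divides $\mathcal P$ into colored clusters according to the ellipsoids $E_i$. By Lemma 6.4, bodies in different clusters of the same color have $m_{ij}<M/k^2$.

In any placement $h$, the volumes of the unions of the clusters of one color therefore add up to at most
$$\operatorname{vol}(\cup(\mathcal P+h))+M\le2\operatorname{vol}(\cup(\mathcal P+h)).$$
Summing over the colors gives
$$\sum_{\text{clusters }\mathcal C}\operatorname{opt}(\mathcal C)\le C\operatorname{opt}(\mathcal P).$$
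Each cluster has diameter $O(\log k)$. Apply a linear map that takes one of its ellipsoids to a suitably small ball. Its bodies then have diameter at most 1 and contain balls of radius $k^{-C}$. Linear maps preserve ratios of volumes, so Lemma 6.3 applies to each cluster with $\delta=k^{-C}$. Summing over the clusters proves the first inequality.

For the second, take a family $\mathcal T$ of $\delta'$-tubes as in the definition of $\kappa_d(\delta)$. It has at most $C\delta^{1-d}$ members. Inscribe in each tube $T$ a box of length 1 along its axis and of volume at least $c\operatorname{vol}(T)$. The optimum for these boxes is at most $\operatorname{vol}(\bigcup T)$.

Now translate the boxes in any way so that they contain the origin. At least half of each lies outside the ball of radius $1/4$. If a box contains a point $x$ outside this ball, its axis makes an angle at most $C\delta'$ with $x$. Hence $x$ lies in at most $C$ boxes, and the union has volume at least $c\sum_T\operatorname{vol}(T)$. $\square$

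**Corollary 6.6** *For fixed $d\ge2$, we have $\gamma_d(k)=k^{o(1)}$ if and only if the Kakeya conjecture for tubes holds in $\mathbb R^d$. Likewise, $\gamma_d(k)$ is polylogarithmic in $k$ if and only if $\kappa_d(\delta)$ is polylogarithmic in $1/\delta$. Unconditionally, $\gamma_3(k)=k^{o(1)}$.*

*Proof.* The equivalences follow from Theorem 6.2. Wang and Zahl [18, Theorem 1.2] proved that, for every $\epsilon>0$ and all sufficiently small $\delta$, any family of $\delta$-tubes with $\delta$-separated directions in the unit ball of $\mathbb R^3$ has union of volume at least $\delta^\epsilon\sum_T\operatorname{vol}(T)$. To remove the restriction to the unit ball, group the tubes by the cube of a grid of side $1/10$ that contains their midpoint. The groups lie in unit balls of bounded overlap. For $\delta$ bounded away from zero, the number of tubes is bounded. Thus $\kappa_3(\delta)=\delta^{-o(1)}$. $\square$

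## 7 Conclusion

Exact minimization of the union of translated convex polygons is NP-hard, yet up to a constant factor it is a convex problem. Its optimal value is governed by the pairwise maximum intersections, and a placement within a constant factor can be found in near-linear time. In any fixed dimension, the worst-case quality of a maximum intersection placement is governed by the Kakeya problem.

We have not tried to optimize the constant 48. We leave open whether the planar problem has a polynomial time approximation scheme, and whether a constant factor can be achieved in polynomial time in $\mathbb R^3$.

## References

[1] A. Aamand, M. Abrahamsen and S. Bartlmae, Polylogarithmic approximation for packing convex polyhedra, arXiv:2611.26352.

[2] H.-K. Ahn, S.W. Bae, O. Cheong, J. Gudmundsson, T. Tokuyama and A. Vigneron, A generalization of the convex Kakeya problem, *Algorithmica* 70 (2014) 152–170.

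[3] Y. Babichenko, Y. Peres, R. Peretz, P. Sousi and P. Winkler, Hunter, Cauchy rabbit, and optimal Kakeya sets, *Trans. Amer. Math. Soc.* 366 (2014) 5567–5586.

[4] M. Bateman and N.H. Katz, Kakeya sets in Cantor directions, *Math. Res. Lett.* 15 (2008) 73–81.

[5] A. Córdoba, The Kakeya maximal function and the spherical summation multipliers, *Amer. J. Math.* 99 (1977) 1–22.

[6] F. Cunningham, Jr., The Kakeya problem for simply connected and for star-shaped sets, *Amer. Math. Monthly* 78 (1971) 114–129.

[7] I. Fáry and L. Rédei, Der zentralsymmetrische Kern und die zentralsymmetrische Hülle von konvexen Körpern, *Math. Ann.* 122 (1950) 205–220.

[8] D.V. Feldman, Arranging convex bodies for maximum intersection volume: the sharp efficiency of centroid alignment, arXiv:2608.04516.

[9] K. Fukuda and T. Uno, Polynomial time algorithms for maximizing the intersection volume of polytopes, *Pacific J. Optim.* 3 (2007) 37–52.

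[10] R. Hassin and N. Megiddo, Approximation algorithms for hitting objects with straight lines, *Discrete Appl. Math.* 30 (1991) 29–42.

[11] N.H. Katz, Maximal operators over arbitrary sets of directions, *Duke Math. J.* 97 (1999) 67–79.

[12] U. Keich, On $L^p$ bounds for Kakeya maximal functions and the Minkowski dimension in $\mathbb R^2$, *Bull. London Math. Soc.* 31 (1999) 213–221.

[13] M.K. Kozlov, S.P. Tarasov and L.G. Khachiyan, Polynomial solvability of convex quadratic programming, *Soviet Math. Dokl.* 20 (1979) 1108–1111.

[14] U. Lang and T. Schlichenmaier, Nagata dimension, quasisymmetric embeddings, and Lipschitz extensions, *Int. Math. Res. Not.* (2005), no. 58, 3625–3655.

[15] V.G. Maz'ya, *Sobolev Spaces*, Springer-Verlag, Berlin, 1985.

[16] R. Pemantle and Y. Peres, Galton–Watson trees with the same mean have the same polar sets, *Ann. Probab.* 23 (1995) 1102–1124.

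[17] O. Perron, Über einen Satz von Besicovitch, *Math. Z.* 28 (1928) 383–386.

[18] H. Wang and J. Zahl, Volume estimates for unions of convex sets, and the Kakeya set conjecture in three dimensions, arXiv:2502.17655.

[19] *Planar Kakeya averages and the distribution of midpoints*, preprint, arXiv:2612.50599.

[20] *Planar Kakeya averages and restricted Radon transforms with general direction measures*, preprint, arXiv:2612.50613.
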